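# Escorts That Remove Hartigan's Phenomenon from Aggregated Divergence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregated supremal divergence test of one mixture component against two depends on a divergence and on an escort density. We ask which choices keep the statistic bounded in probability when the second component is unrestricted, a setting in which the likelihood ratio diverges. The answer is the same in a class of exponential families containing the Gaussian, Poisson and gamma families. The power divergence of index $\gamma$ admits such an escort if and only if $\gamma\notin[-1/2,0]$. For $\gamma\ge-1$, an escort inducing the weight $e^{-\alpha I}$, where $I$ is the Cramér transform of the null law, succeeds if and only if $\alpha>1/2$.

In the Gaussian model we find the exact threshold, including its logarithmic factor, and the null limit up to and on this threshold. An escort on the threshold gives a test with a fixed critical value and root-$n$ power. This test also attains the Ingster–Donoho–Jin boundary, and its cost of adapting to the unknown mean has the smallest possible order.

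**Keywords:** Non-regular models · Dual form of $f$-divergences · Escort density · Hartigan's phenomenon · Sparse mixtures

## 1 Supremal Divergence Tests and Unbounded Parameter Sets

Baudry, Broniatowski and Thommeret [3] test homogeneity in a mixture as follows. For each value of the parameter of the second component, they estimate its weight by the supremal divergence estimator of [5] and studentise the estimate. They then take the supremum $T_n$ over that parameter. Under regularity conditions, $T_n$ tends in law to the supremum of a Gaussian process. The construction involves a generator $\varphi$ and an auxiliary density $g$, the *escort*, whose choice is discussed in [3, 19] in terms of variance and robustness. We use the power generators
$$\varphi_\gamma(t)=\frac{t^\gamma-\gamma t+\gamma-1}{\gamma(\gamma-1)},$$
extended by continuity to $\gamma=0$ (maximum likelihood) and $\gamma=1$. The Hellinger divergence corresponds to $\gamma=1/2$.

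For Gaussian mixtures with an unrestricted mean, [12] showed that the likelihood ratio statistic diverges under the null, and [4, 17] obtained its $\log\log n$ behaviour. The resulting test has no power at distance $n^{-1/2}$ [1, 11]. The split likelihood ratio test has the same detection rate [18].

Our question is whether the pair $(\varphi,g)$ decides if $T_n$ diverges too. It does. Theorems 1 and 2 treat exponential families, Theorem 3 gives the exact Gaussian threshold, and Theorem 4 describes the power. For example, take the Hellinger divergence and a standard normal null.

- With $g\propto e^{-x^2}$, the statistic diverges.
- With $g\propto e^{-(1+\delta)x^2}$, $\delta>0$, it converges, but the test misses detectable sparse mixtures.
- With $g\propto e^{-x^2}/\log(e+|x|)$, it converges and the test attains the detection boundary of [9, 13].

Other statistics are known to have proper null limits without compactness. The EM-test [16] achieves this by keeping the weight away from zero. The goodness-of-fit test of [10] has a proper limit and attains the detection boundary. However, for a component with weight $\epsilon$ and large mean $\mu$, its consistency criterion requires $n\epsilon^2e^{\mu^2}/\mu\to\infty$. Theorem 4 replaces the divisor $\mu$ by $\log\mu$, which is optimal.

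Several of the ideas used here have earlier sources. Weighting a score by a power of the density appears in [2], and weighted $L^2$ tests of homogeneity appear in [6]. Our proof of divergence uses nearly orthogonal scores, as in [12]. Theorem 3 is an analogue of the Chibisov–O'Reilly theory of weighted empirical processes, including the boundary case treated in [8], and it shares the use of strong approximation. The additional difficulty is that $T_n$ is built from maximisers of a criterion that need not be concave, together with an estimated Hessian.

## 2 Notation and Hypotheses

Let $P=f\cdot\lambda$ be a known non-degenerate law on $\mathbb R$. Put $K(\theta)=\log Pe^{\theta x}$, and assume that $\Theta=\{K<\infty\}$ is open. Write
$$L_\theta=e^{\theta x-K(\theta)},\qquad Y_\theta=L_\theta-1,\qquad f_\theta=L_\theta f,\qquad I(x)=\sup_\theta\{\theta x-K(\theta)\}.$$
The model is $g_{\pi,\theta}=(1-\pi)f+\pi f_\theta$, with $\theta\in\Theta\setminus\{0\}$ and $\pi\in[0,b]$ for a fixed $b\in(0,1)$. Negative weights are omitted, since the test is one-sided and they give no density when $L_\theta$ is unbounded. Until Sect. 6, the sample is i.i.d. with law $P$.

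An *escort* is a density $g$, positive exactly where $f$ is, whose *weight*
$$w=(g/f)^\gamma$$
is bounded. With $\varphi=\varphi_\gamma$ and $\varphi^\#(t)=t\varphi'(t)-\varphi(t)$, let
$$m_{\pi,\theta}=\int\varphi'\Big(\frac g{g_{\pi,\theta}}\Big)g\,d\lambda-\varphi^\#\Big(\frac g{g_{\pi,\theta}}\Big).$$

**Definition 1.** Let $\hat\pi(\theta)$ be any maximiser of $\mathbb P_nm_{\pi,\theta}$ over $[0,b]$. Put $\psi=\partial_\pi m_{\pi,\theta}$ and $H_n=\partial_\pi\mathbb P_n\psi$. With both evaluated at $\hat\pi(\theta)$, the statistic of [3] is
$$T_n=\sup_{\theta\ne0}T_n(\theta),\qquad T_n(\theta)=\frac{\sqrt n\,\hat\pi(\theta)\,|H_n|}{(\mathbb P_n\psi^2)^{1/2}}.$$

We set $T_n(\theta)=0$ when $\hat\pi(\theta)=0$, and $0/0=0$. If $\gamma<0$ and $P[wL_\theta^{1-\gamma}]=\infty$, the criterion is $-\infty$ for all $\pi>0$, so that $\hat\pi(\theta)=0$. This never happens when $\Theta=\mathbb R$. In all other cases, dominated convergence justifies the differentiations below.

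Let $\mathbb G_n=\sqrt n(\mathbb P_n-P)$, and let $B$ be the $P$-Brownian bridge. When $\sigma_\theta^2=\operatorname{Var}_P(wY_\theta)$ is finite, put
$$G_n(\theta)=\frac{\mathbb G_n(wY_\theta)}{\sigma_\theta},\qquad G(\theta)=\frac{B(wY_\theta)}{\sigma_\theta},\qquad M=\sup_\theta G(\theta)^+.$$
Gaussian processes are taken separable, and probabilities are outer probabilities where necessary. The positive constants $c,C$ do not depend on $n$, $\pi$ or $\theta$.

We shall use three standard facts.

**(A)** Chernoff's bound on each side of the mean gives $P(I>t)\le2e^{-t}$. Hence $Pe^{\alpha I}<\infty$ for $\alpha<1$, and $Pe^{-I}\ge\int_0^{1/2}(1-2v)\,dv=1/4$. The same bounds hold for $P_\theta=L_\theta\cdot P$ and its Cramér transform $I_\theta$, which satisfies $e^{-I_\theta}=L_\theta e^{-I}$.

**(B)** As $\theta$ tends to an end of $\Theta$, $L_\theta$ converges $P$-a.s. The limit is $\mathbf 1_{\{x_0\}}/P\{x_0\}$ if the corresponding end $x_0$ of the support is an atom, and $0$ otherwise. Indeed, $K\to\infty$ at a finite end of $\Theta$, and at an infinite end one uses $1/L_\theta(x)=\int e^{\theta(y-x)}dP(y)$.

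**(C)** Let $\|h\|_V$ be the sum of $\sup|h|$ and the total variation of $h$. This norm is submultiplicative; let $\mathcal V$ be its unit ball. If $F\in L^2(P)$, then $F\mathcal V$ is Donsker, its squares form a Glivenko–Cantelli class, and
$$\mathbb E\sup_{h\in F\mathcal V}|\mathbb G_nh|\le C\|F\|_{L^2(P)}.$$
This follows from the bracketing bound for monotone functions, applied to the measure $F^2\cdot P$ [20, Theorems 2.4.1, 2.5.6, 2.7.5 and 2.14.2]. In particular, $\mathbb G_n$ is uniformly $o_P(1)$ on subclasses whose envelopes tend to zero a.s.

The inequalities of Lévy, Slepian and Sudakov, and Gaussian concentration, are used as in [15, Chaps. 2 and 3].

## 3 Linearisation of the Supremal Divergence Estimator

Put $a=\gamma+1$ and $c_\theta=\min(1,|\theta|)$. Omitting the indices $\pi$ and $\theta$, write
$$q=1+\pi Y,\qquad\rho=1-1/q,\qquad s=wYq^{-a},\qquad D=\pi P[sY].$$
Differentiation gives $\psi=s-P[sq]=s-Ps-D$. With $D'=\partial_\pi D$, it follows that
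$$\mathbb P_n\psi=(\mathbb P_n-P)s-D,\tag{1}$$
$$-\pi H_n=a(\mathbb P_n-P)(s\rho)+\pi D',\qquad\pi D'=D-a\pi P[sY\rho].\tag{2}$$
Also, $\mathbb P_n\psi^2$ is at least the empirical variance $\operatorname{Var}_n(s)$, with equality when $\mathbb P_n\psi=0$.

The function $\rho$ is monotone in $x$ with values in $[-\pi/(1-\pi),1]$, and $sY\ge0$. Therefore
$$|\pi D'|\le CD,\qquad\text{and}\qquad\pi D'\le(1+C\pi)D\quad\text{if }a\ge0.\tag{3}$$
Finally,
$$D\ge c\pi P[w(Y^-)^2]\ge c\pi c_\theta^2.\tag{4}$$
For the last inequality, note that $P[w(Y_\theta^-)^2]/c_\theta^2$ is continuous and positive. By Fatou's lemma and (B), its lower limits at $0$ and at the ends of $\Theta$ are positive.

Call $A\subset\Theta\setminus\{0\}$ *regular* if $\inf_A\sigma_\theta/c_\theta>0$ and there is $F\in L^2(P)$ such that $s/c_\theta\in F\mathcal V$ for all $\theta\in A$ and $\pi\in[0,b]$.

**Lemma 1.**

1. *If $A$ is regular, then $\sup_AT_n(\theta)=O_P(1)$.*
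2. *If moreover $\gamma\ge-1$, then $T_n(\theta)\le G_n(\theta)^++o_P(1)$ uniformly on $A$.*
3. *If $\gamma\ge-1$ and $P[wY_\theta^2]<\infty$ for a given $\theta$, then $T_n(\theta)=G_n(\theta)^++o_P(1)$.*

*Proof.* If $\hat\pi>0$, then $\mathbb P_n\psi\ge0$, so (1) gives $\sqrt nD\le\mathbb G_ns$. By (4) and (C),
$$\sup_Ac_\theta\hat\pi(\theta)=O_P(n^{-1/2}).$$
Since $\sup_\theta|Y_\theta(x)|/c_\theta<\infty$ a.s., the functions $(s-wY)/c_\theta$ and $s\rho/c_\theta$ tend to zero a.s., uniformly over $c_\theta\pi\le n^{-1/4}$. By (C), at $\hat\pi$ and uniformly on $A$,
$$\mathbb G_ns=\mathbb G_n(wY)+c_\theta o_P(1),\qquad\mathbb G_n(s\rho)=c_\theta o_P(1),\qquad\operatorname{Var}_n(s)=\sigma_\theta^2(1+o_P(1)).\tag{5}$$
Part 1 follows from (2), (3) and (5).

For part 2, fix $\delta>0$ such that $\sup_{0<|\theta|\le\delta}|Y_\theta|/c_\theta\in L^2(P)$. When $|\theta|\le\delta$, dominated convergence in (2), together with (4), gives $\pi D'=(1+o_P(1))D$ uniformly. When $|\theta|>\delta$, all the $\hat\pi(\theta)$ are smaller than $b$ with probability tending to one. Then $H_n\le0$ wherever $\hat\pi>0$, and the one-sided bound in (3) suffices. In both cases, wherever $\hat\pi>0$,
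$$\sqrt n\,\hat\pi|H_n|\le(1+o_P(1))\,\mathbb G_ns+c_\theta o_P(1),$$
and (5) concludes.

For part 3, $\sigma_\theta>0$ because $wY_\theta$ takes both signs. Thus $\{\theta\}$ is regular, with $F$ a multiple of $w|Y_\theta|$. If $\hat\pi=0$, then (1) gives $G_n(\theta)\le0$, so $T_n(\theta)=G_n(\theta)^+$. Otherwise, outside an event of vanishing probability, $\hat\pi$ is interior. Then $\sqrt nD=\mathbb G_ns$ and $\mathbb P_n\psi^2=\operatorname{Var}_n(s)$. Dominated convergence gives $\pi D'=(1+o_P(1))D$, and (2) and (5) conclude. ∎

Let $\bar\gamma=\max(1,-\gamma)$.

**Lemma 2.** *The set $[-k,k]\setminus\{0\}$ is regular if $\pm4\bar\gamma k\in\Theta$. The whole set $\Theta\setminus\{0\}$ is regular if*
$$P[w^2e^{2\bar\gamma I}]<\infty.\tag{6}$$

*Proof.* Fix $k>0$ as in the first statement. Take $\Gamma(x)=2k|x|$ when $|\theta|\le k$, and $\Gamma=I$ otherwise. Then $\|Ye^{-\Gamma}/c_\theta\|_V\le C$. In the first case, the function and its derivative are bounded by $C(1+|x|)e^{-k|x|}$. In the second, $Ye^{-I}=e^{-I_\theta}-e^{-I}$ is a difference of log-concave functions bounded by one.

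If $a\ge0$, then $q^{-a}$ is monotone and bounded. If $a<0$ and $\pi>0$, put $y=\pi L/(1-\pi)$ and write
$$q=\max(1-\pi,\pi L)\,\{1+\min(y,1/y)\}.$$
Then $(qe^{-\Gamma})^{-a}$ is the maximum of two bounded log-concave functions, multiplied by a bounded unimodal function. For $\pi=0$ it is itself bounded and log-concave. In all cases $s/c_\theta\in Cwe^{\bar\gamma\Gamma}\mathcal V$, and the multiplier is square integrable under the relevant hypothesis. Under (6), the two ranges of $\theta$ have the common multiplier $Cw\exp\{\bar\gamma\max(2k|x|,I)\}$, because $I-2k|x|$ is convex on each half-line.

By dominated convergence, $\theta\mapsto wY_\theta/c_\theta$ extends continuously in $L^2(P)$ to $0\pm$. Under (6) it also extends to the ends of $\Theta$. Each function so obtained takes both signs, except possibly the limit $-w$, which occurs when $L_\theta\to0$. In that case $w$ is not constant. Otherwise (6) would provide the integrable majorant $e^I$ for $L_\theta$, contradicting $PL_\theta=1$. Hence $\inf\sigma_\theta/c_\theta>0$. ∎

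## 4 Tightness of the Supremum in Exponential Families

The divergence results use the following hypothesis.

**(H)** Possibly after changing $x$ into $-x$, we have $[0,\infty)\subset\Theta$, and $P$ has no atom at the upper end of its support.

It holds for the Gaussian location, Poisson and gamma scale families.

**Theorem 1.**

1. *Under (6), $M<\infty$ a.s. and $(T_n)$ is tight. If also $\gamma\ge-1$, then $\limsup_n\Pr(T_n\ge t)\le\Pr(M\ge t)$ for all $t$. If in addition $P[wY_\theta^2]<\infty$ for every $\theta$, then $T_n\xrightarrow{\mathcal L}M$.*
2. *Assume (H) and $\gamma\ge-1$. If $\limsup_{\theta\to\infty}P[w^2L_\theta^2]>0$, then $T_n\to\infty$ in probability.*

*Proof.* For $\gamma\ge-1$, apply part 3 of Lemma 1 to finite sets of parameters. For every countable set $A$ on which $P[wY_\theta^2]<\infty$, this gives
$$\liminf_n\Pr(T_n>t)\ge\Pr\Big(\sup_AG^+>t\Big).\tag{7}$$
Under (6), Lemma 2 and (C) give $\sup G_n^+\xrightarrow{\mathcal L}M<\infty$. Part 1 then follows from Lemma 1 and (7).

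For part 2, note that $L_\theta$ has moments of all orders when $\theta>0$. Choose $\theta_j\to\infty$ with $\tau_j=\|wL_{\theta_j}\|_{L^2(P)}\ge c$. By (B), the unit vectors $e_j=wL_{\theta_j}/\tau_j$ tend to zero a.s., and hence weakly. Along a subsequence, the $B(e_j)$ have variances tending to one and pairwise correlations at most $1/2$. Slepian's inequality gives $\sup_jB(e_j)=\infty$ a.s. Since
$$G(\theta_j)=\frac{\tau_jB(e_j)-B(w)}{\sigma_{\theta_j}},\qquad\sigma_{\theta_j}\le C\tau_j,$$
we obtain $\sup_jG(\theta_j)=\infty$ a.s., and (7) applies. ∎

The resulting classification does not depend on the family.

**Theorem 2.** *Assume (H).*

1. *If $\gamma\in[-1/2,0]$, then $T_n\to\infty$ in probability for every escort. For every other real $\gamma$, some escort makes $(T_n)$ tight.*
2. *Let $\gamma\ge-1$ and $ce^{-\alpha I}\le w\le Ce^{-\alpha I}$, with $\alpha\ge0$. Then $(T_n)$ is tight if $\alpha>1/2$, and $T_n\to\infty$ in probability if $\alpha\le1/2$.*

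*Proof.* If $\gamma\in[-1/2,0]$, Jensen's inequality gives $P[w^{-2}]=P[(g/f)^{2|\gamma|}]\le1$. By Cauchy–Schwarz,
$$1=(PL_\theta)^2\le P[w^2L_\theta^2]\,P[w^{-2}]\le P[w^2L_\theta^2],$$
so $T_n$ diverges by Theorem 1.

For other $\gamma$, take $g\propto fe^{-\alpha I/\gamma}$. Choose $\alpha=1$ if $\gamma>0$, and $\bar\gamma-1/2<\alpha<|\gamma|$ if $\gamma<-1/2$. By (A), $g$ can be normalised and (6) holds.

In part 2, (A) gives (6) when $\alpha>1/2$. When $\alpha\le1/2$, it gives
$$P[w^2L_\theta^2]\ge c\,P[e^{-I}L_\theta^2]=c\,P_\theta[e^{-I_\theta}]\ge c/4.\qquad∎$$

For $\gamma>0$, the escort $g\propto fe^{-I/\gamma}$ satisfies all the conditions in part 1 of Theorem 1, because $wL_\theta\le C$. It therefore gives $T_n\xrightarrow{\mathcal L}M$ in every family of Sect. 2, even where the Fisher information $PY_\theta^2$ is infinite.

## 5 Asymptotic Distribution of the Supremum in the Gaussian Model

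From now on, $f$ is the standard normal density. Thus $\Theta=\mathbb R$, $f_\theta=f(\cdot-\theta)$ and $I(x)=x^2/2$. Write
$$w=u\sqrt f,\qquad\ell=\limsup_{|x|\to\infty}u(x)^2\log|x|.$$
For $\gamma\ge-1$, condition (6) reads $\int u^2<\infty$. The true threshold lies well beyond it.

**Theorem 3.** *Let $\gamma\ge-1$. Assume that $u$ has locally bounded variation and is monotone near each of $\pm\infty$.*

1. *If $\ell<\infty$, then $M<\infty$ a.s. and $T_n\xrightarrow{\mathcal L}M$.*
2. *If $\ell=\infty$, then $T_n\to\infty$ in probability.*

*Proof.* With $W$ a white noise, represent the bridge as $B(h)=\int(h-Ph)\sqrt f\,dW$. Put $N(\theta)=\int uf_\theta\,dW$, so that
$$B(wL_\theta)=N(\theta)-P[wL_\theta]\int\sqrt f\,dW,\qquad P[w^2L_\theta^2]=\int u^2f_\theta^2.\tag{8}$$

*Divergence.* Suppose that the upper limit is infinite at $+\infty$. If $u$ does not tend to zero there, part 2 of Theorem 1 applies. Otherwise $u$ decreases to zero, and $wL_\theta\to0$ in $L^2(P)$ as $\theta\to+\infty$. For large $x$ and integers $j'<j$ in $[x/2,x-1]$,
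$$\operatorname{Var}\{N(j)-N(j')\}\ge u(x)^2\int_j^{j+1}(f_j-f_{j'})^2\ge c\,u(x)^2.$$
By Sudakov's inequality, the maximum of these $N(j)$ has expectation at least $c\,u(x)\sqrt{\log x}$, which is unbounded. Their variances are bounded, so Gaussian concentration gives $\sup_{j\ge1}N(j)=\infty$ a.s. Since $\sigma_j$ is bounded, (8) and (7) prove part 2.

Assume now that $\ell<\infty$. Then $u$ vanishes at infinity and $\|u\|_V<\infty$.

*Step 1: the Gaussian process at infinity.* For $j\in\mathbb Z$, let $\Delta_j=\sup_{j\le t\le j+1}|\int_j^tu\,dW|$. For large $|j|$, the reflection principle gives
$$\Pr(\Delta_j>t)\le2|j|^{-t^2/(2\ell+2)}.$$
Hence $\sup_j\Delta_j<\infty$ a.s. Integration by parts on each $[j,j+1]$ gives $\sup|N|\le C\sup_j\Delta_j$.

The contribution to $N(\theta)$ from any bounded interval vanishes as $|\theta|\to\infty$. By the zero-one law and symmetry, there is a finite constant $\Lambda$ such that, a.s.,
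$$\limsup_{|\theta|\to\infty}N(\theta)=\limsup_{|\theta|\to\infty}|N(\theta)|=\Lambda.$$
By (8), $wL_\theta\to0$ in $L^2(P)$, so $\sigma_\theta^2\to\sigma_\infty^2:=\operatorname{Var}_P(w)>0$. Using Lemma 2 for bounded $\theta$, we obtain
$$\frac{\Lambda-B(w)}{\sigma_\infty}=\limsup_{|\theta|\to\infty}G(\theta)\le M<\infty.\tag{9}$$

Let $J$ range over intervals. Apply Lévy's inequality for sums of independent symmetric vectors once for each endpoint of $J$. On finite grids, and then in general by continuity, this gives
$$\Pr\Big(\sup_{|\theta|\ge k,\,J}\Big|\int_Juf_\theta\,dW\Big|>t\Big)\le4\Pr\Big(\sup_{|\theta|\ge k}|N(\theta)|>t\Big).\tag{10}$$

*Step 2: the empirical process at infinity.* Let $R_{n,k}=\sup_{|\theta|\ge k,\,J}|\mathbb G_n(wL_\theta\mathbf 1_J)|$. We claim that
$$R_{n,1}=O_P(1),\qquad\lim_{k\to\infty}\limsup_n\Pr(R_{n,k}>\Lambda+\eta)=0\quad\text{for all }\eta>0.\tag{11}$$
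Define $y_n>0$ by $nf(y_n)=(\log n)^3$, and split $wL_\theta=uf_\theta/\sqrt f$ into three ranges.

- On $|x|\le y_n$, the truncated functions have $V$-norm at most $C\sqrt n(\log n)^{-3/2}$. By [14], $\mathbb G_n$ can be coupled with a copy of $B$ with error $O_P(n^{-1/2}\log n)$, uniformly over half-lines. The error on the truncated functions is therefore uniformly $o_P(1)$.
- On $y_n<|x|\le y_n+1$, (C) bounds the expected supremum by $C(\int_{y_n<|x|\le y_n+1}u^2)^{1/2}$, which tends to zero.
- We have $nf(y_n+1)\le(\log n)^3e^{-y_n}\to0$. So the remaining range contains no observation with probability tending to one. Its centring term is at most $C\{nf(y_n+1)\}^{1/2}\to0$.

Now (11) follows from (10) and $P[wL_\theta]\to0$.

*Step 3: the statistic at infinity.* A monotone function $h$ with values in $[0,1]$ satisfies $h=\int_0^1\mathbf 1_{\{h>v\}}dv$. Hence
$$|\mathbb G_n(wL_\theta h)|\le R_{n,k}\qquad(|\theta|\ge k).\tag{12}$$
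The functions $q^{-a}$ and $q^{-a}\rho$ have bounded $V$-norm. By (11), (12) and (C) with $F=w$,
$$\sup_{|\theta|\ge1,\ \pi\le b}\big(|\mathbb G_ns|+|\mathbb G_n(s\rho)|\big)=O_P(1).\tag{13}$$
As in Lemma 1, it follows that $\sup_{|\theta|\ge1}\hat\pi(\theta)=O_P(n^{-1/2})$. With probability tending to one, all positive maximisers are therefore interior. At these points, (1)–(3) give, uniformly,
$$\sqrt n\,\hat\pi|H_n|\le\mathbb G_n[s(1+a\rho)]+o_P(1)=\mathbb G_n[wY\chi(\rho)]+o_P(1),$$
where $\chi(\rho)=(1-\rho)^a(1+a\rho)$.

The key point is that
$$\chi'(\rho)=-a(1+a)\rho(1-\rho)^{a-1}.$$
Thus $\chi(\rho^+)$ is a monotone function of $x$ with values in $[0,1]$, and (12) applies to it with no loss of constant. Moreover, $\|\chi(\rho)-\chi(\rho^+)\|_V\le C\pi$. Since $|\pi Y|\le\pi e^{x^2/2}$, (C) also gives $\mathbb G_n[w\chi(\rho)]=\mathbb G_nw+o_P(1)$. Consequently, uniformly over $|\theta|\ge k$ with $\hat\pi>0$,
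$$\sqrt n\,\hat\pi|H_n|\le R_{n,k}-\mathbb G_nw+o_P(1).$$

For the denominator, we have for every $v>0$
$$\mathbb P_n\psi^2\ge\min_z\mathbb P_n[(s-z)^2\mathbf 1_{[-v,v]}].$$
On $[-v,v]$, $s\to-w$ uniformly as $|\theta|\to\infty$ and $\pi\to0$. Also, $\min_zP[(w+z)^2\mathbf 1_{[-v,v]}]\to\sigma_\infty^2$ as $v\to\infty$. Given $\eta>0$, choose first $v$ and then $k$ large. For large $n$, with probability at least $1-\eta$,
$$\sup_{|\theta|\ge k}T_n(\theta)\le(1+\eta)\,\frac{(\Lambda+\eta-\mathbb G_nw)^+}{\sigma_\infty}.$$

*Step 4: conclusion.* Lemmas 1 and 2 bound the supremum over $|\theta|\le k$ by $\sup_{|\theta|\le k}G_n^++o_P(1)$. The two bounds converge jointly in law. By (9), the maximum of their limits is at most $(1+\eta)(M+\eta/\sigma_\infty)$. Letting $\eta\to0$ gives $\limsup_n\Pr(T_n\ge t)\le\Pr(M\ge t)$. The matching lower bound is (7). ∎

## 6 Power at the Critical Escort

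An a.s. finite supremum of a separable centred Gaussian process with unit variances has no atom [7, Theorem 2.1]. For $0<p<1/2$, let $t_p$ be the upper $p$-quantile of $M$. When $\ell<\infty$ in Theorem 3, rejecting for $T_n>t_p$ therefore has asymptotic level $p$. We now study this test when the sample has density $(1-\epsilon_n)f+\epsilon_nf_{\mu_n}$.

**Theorem 4.** *Assume the hypotheses of Theorem 3, with $\ell<\infty$.*

1. *If $\mu_n=\mu\ne0$ and $\epsilon_n=h/\sqrt n$, the lower limit of the power is at least $\Phi(hP[wY_\mu^2]/\sigma_\mu-t_p)$. This bound tends to one as $h\to\infty$.*
2. *If $\sqrt n\,\epsilon_n\int(1+w/f)f_{\mu_n}\to0$, the power tends to $p$.*
3. *Let $\gamma>0$ and*
$$g\propto f\cdot\Big(\frac f{\log(e+|x|)}\Big)^{1/(2\gamma)}.\tag{14}$$
*Suppose that $\mu_n\to\infty$, $\epsilon_n=O(n^{-1/2})$ and*
$$\limsup_n\frac{\theta_n^2}{2\log n}<1,\qquad\text{where }\ \theta_n=\min\Big(2\mu_n,\ \frac{\mu_n}2+\frac{\log(1/\epsilon_n)}{\mu_n}\Big).\tag{15}$$
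*Then the power tends to $1$ if $n\epsilon_n^2e^{\mu_n^2}/\log\mu_n\to\infty$, and to $p$ if this ratio tends to $0$.*

*Proof.* Part 1 follows from $T_n\ge T_n(\mu)$, part 3 of Lemma 1, contiguity and Le Cam's third lemma.

For the other parts, drop the index $n$ from the parameters. Write $X_i=Z_i+\mu U_i$, with independent $Z_i\sim P$ and $U_i\sim\mathrm{Bernoulli}(\epsilon)$.

For part 2, let $\xi=1+w/f$ and
$$\delta_n=n^{-1/2}\sum_iU_i\{\xi(X_i)+\xi(Z_i)\}.$$
Since $P\xi<\infty$, the hypothesis gives $\mathbb E\delta_n\to0$. If $|h|\le C\xi$, replacing $(Z_i)$ by $(X_i)$ changes $\mathbb G_nh$ by at most $C\delta_n$, and $\mathbb P_nh^2$ by at most $C^2\delta_n^2$. As $|Y_\theta|/c_\theta\le C/f$, all the stochastic estimates in Lemma 1 and Theorem 3 concern $\mathbb G_nh$ or $\mathbb P_nh^2$ for such functions. They remain valid, and so $T_n\xrightarrow{\mathcal L}M$.

In part 3, $u\propto\{\log(e+|x|)\}^{-1/2}$, and
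$$f_\mu/\sqrt f=Ce^{\mu^2/2}e^{-(x-2\mu)^2/4}.\tag{16}$$
Hence $\int\xi f_\mu\le Ce^{\mu^2/2}/\sqrt{\log\mu}$, and the second assertion follows from part 2.

For the first assertion, we show that $T_n(\theta)\to\infty$ in probability at $\theta=\theta_n$. Note that $\kappa=\mu/\theta\in[1/2,2]$. Also, $\epsilon L_\mu(x)\le e^{\mu(x-\theta)}$, with equality unless $\theta=2\mu$.

*Step 1: the drift.* For $\pi>0$, define $t$ by $y:=\pi L_\theta/(1-\pi)=e^{\theta(x-t)}$. Then $t$ decreases with $\pi$, and $t\ge\theta/2-C/\theta$. Let $\pi_1<\pi_0$ correspond to $t=\theta$ and $t=3\theta/4$ respectively. Put
$$\nu=wf_\theta=Cu(x)\,e^{-\theta^2/6-\frac34(x-2\theta/3)^2},\qquad d=\int\nu\,y(1+y)^{-a}dx.$$
We have $q=(1-\pi)(1+y)$, $\rho=y/(1+y)+O(\pi)$ and $d\le C$. Expanding $Y^2$ in $D$ and in (2) gives $D=d+O(\pi)$ and
$$\pi D'=\frac1\theta\int\nu\,\partial_x\{y(1+y)^{-a}\}\,dx+O(\pi).$$
Since $u'/u$ is bounded, integration by parts yields
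$$\pi D'=\int\Big(\frac{3x}{2\theta}-1+O(\theta^{-1})\Big)\nu\,y(1+y)^{-a}dx+O(\pi).\tag{17}$$

Let $\pi\le\pi_0$ and $x_0=3\theta/4-1$. On $(-\infty,x_0]$, the probability density $\nu y(1+y)^{-a}/d$ has logarithmic derivative at least $7\theta/8-C\ge1$. Its mean is therefore at least $x_0-1$. Furthermore,
$$d/\pi\ge c\int_{x_0-1}^{x_0}wL_\theta^2f\ge e^{5\theta^2/64-C\theta}\to\infty.$$
For large $n$, (17) thus gives
$$\pi D'\ge D/9\qquad\text{on }(0,\pi_0].\tag{18}$$

By (4), $d\le CD$ for every $\pi$. When $t\le\theta$, integration over $|x-t|\le1/\theta$ gives $d\ge c\nu(t)/\theta$. Using (15), we obtain
$$\inf_{[\pi_0,b]}D\ge e^{-3\theta^2/16-o(\theta^2)},\qquad\sqrt nD(\pi_1)\to\infty.\tag{19}$$
Finally, $w\sqrt{L_\theta}\le C$ and $\sqrt y(1+y)^{-a}\le1$, so
$$wL_\theta(1+y)^{-a}\le C\pi^{-1/2},\qquad D\le C\pi^{1/2}.\tag{20}$$

*Step 2: the signal.* Let
$$S_n(\pi)=n^{-1}\sum_iU_i\,\{wL_\theta(1+y)^{-a}\}(X_i),$$
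which is non-increasing in $\pi$. Conditionally on the $U_i$, apply (13) to the observations with $U_i=0$. We have $\sum_iU_i=O_P(\sqrt n)$, $P|s|\le C$ and $s\rho\ge0$. So (1) and (2) give, uniformly in $\pi$,
$$\mathbb P_n\psi=(1-\pi)^{-a}S_n-D+O_P(n^{-1/2}),\qquad-\pi H_n\ge\pi D'-O_P(n^{-1/2}).\tag{21}$$

The mean of $S_n$ is $\int\nu\,\epsilon L_\mu(1+y)^{-a}dx$. Put $\zeta=\min(\kappa,1)$ and use $(1+y)^{-a}\le y^{-\zeta}$. Since $\kappa\in[1/2,2]$,
$$\mathbb ES_n(\pi_0)\le C\exp\Big\{\theta^2\Big(-\frac16-\frac\kappa3+\frac\zeta{12}+\frac{(\kappa-\zeta)^2}3\Big)\Big\}\le Ce^{-7\theta^2/24}.$$
Also, $n^{-1/2}\le e^{-\theta^2/4}$ for large $n$. By (19) and (21), $\mathbb P_n\psi<0$ throughout $[\pi_0,b]$ with probability tending to one.

Next, $\sqrt n\,\mathbb ES_n(\pi_1)\to\infty$, as the following two cases show.

- If $\theta=2\mu$, integration over $[\theta-1,\theta]$ and (16) give $\mathbb ES_n(\pi_1)\ge c\,\epsilon e^{\mu^2/2}/\sqrt{\log\mu}$.
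- Otherwise, integration over $[\theta-1/\theta,\theta]$ gives $\mathbb ES_n(\pi_1)\ge c\nu(\theta)/\theta$, and (15) applies.

Since $\pi_1\sim e^{-\theta^2/2}$, (20) gives $\operatorname{Var}S_n(\pi_1)\le Cn^{-1/2}\,\mathbb ES_n(\pi_1)$. Therefore $\sqrt nS_n(\pi_1)\to\infty$ in probability. In particular, $\mathbb P_n\psi>0$ at $\pi=0$ with probability tending to one.

*Step 3: studentisation.* With probability tending to one, $0<\hat\pi<\pi_0$ and $\mathbb P_n\psi=0$ at $\hat\pi$. By (18), $D$ increases on $(0,\pi_0]$. Distinguishing $\hat\pi\ge\pi_1$ from $\hat\pi<\pi_1$, we get from (21)
$$\sqrt nD(\hat\pi)\ge\min\{\sqrt nD(\pi_1),\ \sqrt nS_n(\pi_1)-O_P(1)\}\to\infty.$$
By (18) and (21), $\sqrt n\,\hat\pi|H_n|\to\infty$. Moreover, $S_n(\hat\pi)\le2D(\hat\pi)$ with probability tending to one. Then (20) and $P[w^2L_\theta^2]\le C$ give
$$\mathbb P_n\psi^2\le\mathbb P_ns^2\le C+\frac Cn\sum_i(wL_\theta)^2(Z_i)+C\hat\pi^{-1/2}S_n(\hat\pi)=O_P(1).$$
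Hence $T_n(\theta)\to\infty$ in probability. ∎

Now take $\epsilon_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\log n}$, with $1/2<\beta<1$ and $0<r<1$. By [9, 13], detection is impossible when $r<r^*(\beta)$, where
$$r^*(\beta)=\begin{cases}\beta-1/2&\text{if }\beta\le3/4,\\(1-\sqrt{1-\beta})^2&\text{if }\beta>3/4.\end{cases}$$

**Corollary 1.** *For $\gamma>0$ and the escort (14), the power tends to one whenever $r>r^*(\beta)$. For $\gamma\ge-1$, no centred Gaussian escort has both this property and a tight null statistic.*

*Proof.* Since $r^*(\beta)\ge\beta-1/2$, the ratio in part 3 of Theorem 4 tends to infinity. Condition (15) holds if $r<1/4$ or if $(1-\sqrt r)^2<1-\beta$. When $r\ge1/4$, the latter inequality is immediate for $\beta<3/4$, and it follows from $r>r^*(\beta)$ otherwise.

A centred Gaussian escort has $w\propto e^{-\alpha x^2/2}$, and tightness requires $\alpha>1/2$. Then $\int(w/f)f_\mu=Ce^{\mu^2(1-\alpha)/(2\alpha)}$. By part 2 of Theorem 4, the power tends to $p$ when $r(1-\alpha)/\alpha<\beta-1/2$. This region contains points above the boundary. ∎

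The factor $\log\mu_n$ in Theorem 4 cannot be improved by any test, as the classical second-moment argument shows. Let $j=j_n\to\infty$. Draw $\mu$ uniformly from $\{j+1,\dots,2j\}$, and define $\epsilon$ by $n\epsilon^2e^{\mu^2}=\frac12\log j$. The averaged likelihood ratio has second moment at most
$$j^{-2}\sum_{\mu,\mu'}\exp\Big\{\tfrac12(\log j)\,e^{-(\mu-\mu')^2/2}\Big\}.$$
Pairs with $|\mu-\mu'|\le\log j$ contribute $O(j^{-1/2}\log j)$, and the others contribute at most $1+o(1)$. The average power of any test therefore exceeds its level by at most $o(1)$. Condition (15) holds whenever $\limsup\mu_n^2/\log n<1/2$, so the single escort (14) has the optimal order at every scale in that range.

## 7 Algorithm

Since $P$ is known, the critical value depends neither on the data nor on $n$.

**Algorithm 1: Test of one component against two, with $\theta$ unrestricted**

*Input:* $f$, $\gamma>0$, $b\in(0,1)$, $p\in(0,1/2)$.

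1. Take $g\propto fe^{-I/\gamma}$, or the escort (14) in the Gaussian model.
2. Compute the upper $p$-quantile $t_p$ of $M$. It is the increasing limit of the corresponding quantiles on nested finite grids whose union is dense in $\Theta$.
3. Compute $T_n$ from Definition 1, and reject if $T_n>t_p$.

By Theorems 1 and 3, the asymptotic level is $p$. For the escort (14), (9) shows that very large values of $|\theta|$ can contribute to $M$, so the grid approximation in step 2 may converge slowly.

All the results assume a known first component and a scalar parameter. The exact logarithmic threshold is proved only for the Gaussian family with $\gamma\ge-1$, and consistency against sparse alternatives is proved only under (15).
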